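# An Area Law for Coarse Ranking on a Fixed Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coarse ranking on a fixed budget: $K$ items must be placed in ordered clusters of given sizes using $T$ adaptively chosen Gaussian samples. A non-adaptive design tuned to the true means errs with probability about $e^{-T/H}$, where $H$ is the hardness of the instance. We ask which guarantees $e^{-Tf(H)+o(T)}$ a single algorithm can give on all instances. For convex nonincreasing $f$ the answer is exact: the guarantee is possible for all $K$ and all cluster sizes if and only if $\int_0^\infty f(h)\,dh\le1$. The same condition suffices for every identification problem with convex answer regions and linear Gaussian measurements, in any dimension. The oracle's own curve $1/h$ has infinite area. We show that matching it in coarse ranking multiplies the budget by $\ln m+O(1)$, where $m$ is the size of the largest cluster, however many items and clusters there are.

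## 1 Introduction

In coarse ranking, noisy ratings are used to divide items into a top group, a second group, and so on, with the group sizes fixed in advance. Katariya et al. (2018) studied this problem for crowdsourced tasks such as grading street images by perceived safety. Its special cases include finding the best item, finding the top $k$, and complete sorting. Their theory is for fixed confidence, where the algorithm decides when to stop. Their experiments, like most paid studies, measure the error probability after a given number of ratings. This paper concerns that fixed-budget setting.

The usual benchmark is the *static oracle*, the best non-adaptive allocation for the true means. Its error probability is $e^{-T/H+o(T)}$. At fixed confidence, one algorithm can match the oracle on every instance (Garivier and Kaufmann, 2016). On a fixed budget this fails even for finding the best of three items (Goldberger, 2026). Doing well on some instances forces an algorithm to do worse on others, and we determine this trade-off.

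We make four contributions. First, we give an algorithm that reduces the design of a fixed-budget procedure to a variance inequality (Section 5). Second, we prove an *area law*: any convex curve $f$ of area at most one can be guaranteed, in every problem with convex answer regions (Section 6.2). Third, we prove that the law is exact. Coarse rankings with large clusters permit no larger area, and a positive nonincreasing curve can be guaranteed in all convex problems only if it lies below a convex curve of area one (Section 6.3). Finally, we find the budget factor needed to match the oracle for every list of cluster sizes, up to an additive constant.

### 1.1 Ranking using Pairwise Comparisons

Our upper bounds need only sub-Gaussian noise. They therefore apply under the Borda reduction, in which an item is sampled by comparing it with a random opponent. The area law also covers comparisons that return a noisy difference of two scores. Our lower bounds are for Gaussian direct feedback.

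## 2 Related Work

### 2.1 Coarse Ranking

Heckel et al. (2019) and Katariya et al. (2018) give fixed-confidence algorithms that are optimal up to logarithmic factors. Karpov and Zhang (2020) treat both fixed confidence and fixed budget, and study the trade-off between samples and rounds of adaptivity. For a single boundary, Audibert et al. (2010) and Bubeck et al. (2013) give fixed-budget algorithms that lose a factor of order $\log K$ in the exponent. We replace $K$ by the largest cluster size and find the leading constant.

### 2.2 Relation to Bandits

The static oracle goes back to Glynn and Juneja (2004). Carpentier and Locatelli (2016) showed that a loss of order $\log K$ is unavoidable in best-arm identification when the hardness is unknown. Qin (2022) asked whether a uniformly optimal fixed-budget algorithm exists, and Degenne (2023) and Goldberger (2026) gave negative answers. Our lower bounds use the change of measure from this line of work, and Carpentier and Locatelli's idea of moving one arm at a time.

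The closest formulation is that of Komiyama et al. (2022). They take an arbitrary hardness function and describe the best guarantee through optimization problems over all instances and allocations. We give a closed-form answer for guarantees that depend on the oracle hardness. Katz-Samuels et al. (2020) and Balagopalan et al. (2026) obtain general fixed-budget algorithms, with logarithmic losses.

Our algorithm uses exponential weights in the manner of Blackwell approachability (Cesa-Bianchi and Lugosi, 2006). Degenne et al. (2019) used online learners for fixed-confidence exploration. The counting inequality behind the area law is Landau's (1953) condition on the scores of a tournament.

## 3 Motivation

Take equally spaced means and clusters of size $m$. Katariya et al. observe that adaptivity gains little when $m=1$, and much when $m$ is large, because items far from a boundary can be dropped early. Indeed the oracle's exponent exceeds that of uniform sampling by a factor of order $m$.

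On a fixed budget, dropping an item is risky. An item that appears to lie at distance $\Delta$ from a boundary may really belong on the other side. In that case the boundary moves, the items that looked hardest may be irrelevant, and the true instance is easier than it appeared. An easier instance demands a smaller error probability.

Informally, if the easier instance has hardness $h$, the item needs a share $f(h)/\Delta^2$ of the budget. The same item contributes about $1/\Delta^2$ to the hardness. Summing the shares over items gives a Riemann sum for $\int f$, which must be at most one. Our main result is that, for convex $f$, no convex problem presents a worse obstacle.

## 4 Setting

There is an unknown $\mu\in\mathbb R^d$ and a finite set $\mathcal Z$ of queries spanning $\mathbb R^d$. At time $t$ the algorithm picks $z_t\in\mathcal Z$ and observes $Y_t=\langle z_t,\mu\rangle+\varepsilon_t$, with independent noise $\varepsilon_t\sim\mathcal N(0,\tfrac12)$. With this normalization, KL divergence equals squared distance.

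A *convex problem* is a finite family of at least two disjoint, nonempty, open convex *regions*. Their union is $\Theta$. For $\mu\in\Theta$, the algorithm must name the region containing $\mu$ after $T$ queries. An algorithm consists of one such procedure for each $T$, and its *exponent* is
$$\mathcal E(\mu)=\liminf_{T\to\infty}-\tfrac1T\ln\mathbb P_\mu(\text{error}).$$

For an allocation $n\in[0,\infty)^{\mathcal Z}$, put $|n|=\sum_zn_z$ and $\|v\|_n^2=\sum_zn_z\langle z,v\rangle^2$. We say that $n$ *certifies* $\lambda\in\Theta$ if $\lambda+v$ lies in the region of $\lambda$ whenever $\|v\|_n<1$. The *hardness* is
$$H(\lambda)=\min\{|n|: n\text{ certifies }\lambda\}\in(0,\infty),$$
and $n_\lambda$ denotes a minimizer. The static oracle samples in proportion to $n_\mu$ and has exponent $1/H(\mu)$.

A curve $f:(0,\infty)\to[0,\infty)$ is *attainable* in a problem if one algorithm has $\mathcal E(\mu)\ge f(H(\mu))$ for every $\mu\in\Theta$.

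In *coarse ranking*, $d=K$ and the queries are the coordinate vectors, called arms. Boundaries $1\le\kappa_1<\dots<\kappa_c=K$ are given, with $c\ge2$. Each region consists of the mean vectors with one ordered partition into strictly separated clusters of sizes $\kappa_1,\kappa_2-\kappa_1,\dots$. Let $m$ be the largest of these sizes.

Here $n$ certifies $\lambda$ exactly when $1/n_a+1/n_b\le(\lambda_a-\lambda_b)^2$ for all $a,b$ in different clusters. Let $\Delta_a(\lambda)$ be the distance from $\lambda_a$ to the nearest mean in another cluster. Then
$$H_1(\lambda):=\sum_a\Delta_a(\lambda)^{-2}\le H(\lambda)\le2H_1(\lambda).\tag{1}$$
The *price* $R(\kappa)$ is the infimum of all $R$ for which $1/(Rh)$ is attainable.

## 5 Algorithm

For each pair of regions, fix an affine *separator* $\ell$ that is positive on one and negative on the other. Given points $\lambda,\lambda'$ in different regions, their *tie* is the distribution on $\{\lambda,\lambda'\}$ under which the separator has mean zero. A distribution $\nu$ is *balanced* if it is a finite mixture of ties. Define
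$$V(\nu)=\max_{z\in\mathcal Z}\operatorname{Var}_{\lambda\sim\nu}\langle z,\lambda\rangle .$$

The algorithm takes a target exponent $G:\Theta\to[0,\infty)$. It favors hypotheses that fit the data and have a high target, and it asks the query on which they disagree most.

**Algorithm 1: TieBreak**

1. Let $\Gamma$ be the set of $\lambda\in\Theta\cap T^{-1}\mathbb Z^d$ with $|\langle z,\lambda\rangle|\le\ln T$ for all $z$. Set $L_0\equiv0$ and $\eta=T^{-1/2}$.
2. For $t=1,\dots,T$:
   - Give each tie $\theta$ between points of $\Gamma$ a weight proportional to $\exp(-\eta\,\mathbb E_\theta L_{t-1})$. Let $\nu_t$ be the resulting mixture.
   - Ask a query $z_t$ that attains $V(\nu_t)$, and observe $Y_t$.
   - Set $L_t(\lambda)=L_{t-1}(\lambda)+(Y_t-\langle z_t,\lambda\rangle)^2-G(\lambda)$.
3. Return the region of a minimizer of $L_T$ over $\Gamma$.

For the finitely many $T$ at which $\Gamma$ meets fewer than two regions, the algorithm acts arbitrarily.

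## 6 Analysis

Theorem 1 bounds the error of TieBreak. Theorems 2 and 3 verify its hypothesis, and Theorem 4 gives the converses. The proofs are in the Appendix.

### 6.1 Error Guarantee

**Theorem 1.** *Let $G$ be continuous, with $\mathbb E_\nu G\le V(\nu)$ for every balanced $\nu$. Then TieBreak has $\mathcal E(\mu)\ge G(\mu)$ for every $\mu\in\Theta$.*

### 6.2 Attainable Exponents

**Theorem 2 (area law).** *Let $f\ge0$ be convex with $\int_0^\infty f(h)\,dh\le1$. In every convex problem, TieBreak with $G=f(H)$ attains $f$.*

**Theorem 3.** *In every coarse ranking problem, TieBreak with $G=1/((\ln m+81)H)$ has $\mathcal E\ge G$ everywhere.*

### 6.3 Lower Bounds

**Theorem 4.**

(a) *If a nonincreasing $f$ is attainable in a sequence of coarse ranking problems with $m\to\infty$, then $\int_0^\infty f\le1$.*

(b) *If a positive nonincreasing $f$ is attainable in every convex problem, then $f\le F$ for some convex $F$ with $\int_0^\infty F\le1$.*

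(c) *Every coarse ranking problem has $R(\kappa)\ge\sum_{j=1}^m(1+\sqrt j)^{-2}\ge\ln m-3$.*

Together these results give three characterizations.

- A convex nonincreasing curve is attainable in all coarse ranking problems **if and only if its area is at most one**.
- A positive nonincreasing curve is attainable in all convex problems **if and only if it lies below a convex curve of area at most one**.
- For all cluster boundaries,
$$\ln m-3\le R(\kappa)\le\ln m+81.$$

### 6.4 Remarks

- Every nonincreasing $f$ of area at most $\frac12$ is attainable in every convex problem. Such an $f$ lies below a mixture of the steps $\mathbf 1\{h\le s\}$ with the same area. Each step lies below the convex curve $(2s-h)_+/s$, which has twice its area.
- Convexity of the regions is needed. Consider deciding whether some mean is negative, a task studied by Degenne (2023). The instance $\sqrt K(1,\dots,1)$ has hardness $1$. Negating its least sampled mean gives hardness at most $1/K$. By Lemma 4, a positive nonincreasing attainable $f$ must have $f(1/K)\le4$. This excludes any given unbounded curve once $K$ is large.

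## 7 Examples

**No prior knowledge.** The curve
$$f(h)=\frac{2}{\pi h\,(4+\ln^2h)}$$
has area one. With $u=\ln h$, its second derivative has the sign of
$$2u^2(u+\tfrac32)^2+\tfrac{35}2u^2+24u+24>0.$$
So in every convex problem, one algorithm is within a factor $\frac\pi2(4+\ln^2H)$ of the oracle. This covers best-arm identification in linear bandits and finding an optimal matching or path. The factor has no separate dependence on the dimension or the number of answers.

**A range of interest.** Suppose we ask for exponent $1/(R\max\{H,h_0\})$ when $H\le\Lambda h_0$, and for nothing on harder instances. Extend $1/h$ beyond $[h_0,\Lambda h_0]$ by its tangent lines, and take the positive part. This curve is convex and has area $\frac32+\ln\Lambda+\frac12$. Hence $R=\ln\Lambda+2$ is possible in every convex problem.

By Theorem 4(a), no $R<\ln\Lambda+1$ works for all coarse rankings. For a hundredfold range of hardness, the optimal factor thus lies between $5.6$ and $6.7$.

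## 8 Conclusion

For convex guarantees stated in terms of hardness, the fixed-budget trade-off reduces to one constraint: the area under the exponent curve is at most one. The logarithmic penalty in best-arm identification reflects the divergence of $\int dh/h$. In coarse ranking, the size of the largest cluster limits that penalty.

Several questions remain. Our bounds are asymptotic in $T$ for each fixed problem, and the running time of TieBreak is exponential in the dimension. An efficient algorithm with useful bounds at moderate budgets would be valuable. We have not optimized the constant $81$. We also do not know whether, for coarse rankings alone, Theorem 2 extends to all nonincreasing curves.

## 9 Appendix

We write $\mathbb E[X;S]$ for $\mathbb E[X\mathbf 1_S]$.

### 9.1 Error Guarantee

#### Proof of Theorem 1

Put $B=\ln T$ and $F_t=\mathbb E_{\nu_t}\langle z_t,\lambda\rangle$. Define
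$$\xi_t(\lambda)=(Y_t-\langle z_t,\lambda\rangle)^2-(Y_t-F_t)^2-G(\lambda).$$
The sum $\sum_{s\le t}\xi_s$ differs from $L_t$ by a term that does not depend on $\lambda$. It therefore gives the same weights and the same minimizers. Whatever the value of $Y_t$,
$$\mathbb E_{\nu_t}\xi_t=V(\nu_t)-\mathbb E_{\nu_t}G\ge0.\tag{2}$$

A single tie $\theta$ is balanced, so $0\le\mathbb E_\theta G\le V(\theta)\le B^2$. Hence $|\mathbb E_\theta\xi_t|\le b_t:=4B|Y_t|+2B^2$.

Let $W_t=\sum_\theta\exp(-\eta\sum_{s\le t}\mathbb E_\theta\xi_s)$. Hoeffding's lemma and (2) give $W_t\le W_{t-1}e^{\eta^2b_t^2/2}$, and $W_0\le|\Gamma|^2$. So every tie satisfies
$$\sum_{t\le T}\mathbb E_\theta\xi_t\ge-\frac{2\ln|\Gamma|}\eta-\frac\eta2\sum_{t\le T}b_t^2.\tag{3}$$

Let $\Omega$ be the event $\sum_tY_t^2\le TB^2$. On $\Omega$ we have $\sum_tb_t^2\le40B^4T$. Also $\ln|\Gamma|=O(\ln T)$, so the right side of (3) is at least $-o(T)$. The conditional expectation of $e^{Y_t^2/4}$ is at most a constant $C_\mu$. Thus $\mathbb P_\mu(\Omega^c)\le C_\mu^Te^{-TB^2/4}$, which decays faster than any exponential in $T$.

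For large $T$, some $\mu_T\in\Gamma$ lies in the region of $\mu$ and within $O(1/T)$ of $\mu$. Suppose $\Omega$ holds and the algorithm errs. Then the minimizer $\hat\lambda$ lies in another region. Let $\theta$ be the tie of $\mu_T$ and $\hat\lambda$. By minimality and (3),
$$\sum_t\xi_t(\mu_T)\ge\sum_t\mathbb E_\theta\xi_t\ge-o(T).$$

On $\Omega$, replacing $\mu_T$ by $\mu$ changes the sum of squares by $O(B)$. Also $G(\mu_T)\to G(\mu)$. With $D_t=F_t-\langle z_t,\mu\rangle$, we obtain
$$\sum_t(2\varepsilon_tD_t-D_t^2)=\sum_t\big[\varepsilon_t^2-(Y_t-F_t)^2\big]\ge TG(\mu)-o(T).$$
Since $D_t$ is determined before $Y_t$ is drawn, the exponential of the left side has expectation at most one. Markov's inequality bounds the probability of this event by $e^{-TG(\mu)+o(T)}$. ∎

The proof uses the noise only through the conditional bound $\mathbb Ee^{s\varepsilon_t}\le e^{s^2/4}$.

### 9.2 Area Law

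We need two properties of certificates.

**Lemma 1.**

(a) *$H$ is convex, and hence continuous, on each region.*

(b) *If $n$ certifies $\lambda$ and the affine function $\ell$ has no zero in the region of $\lambda$, then $|\ell(v)-\ell(v')|\le|\ell(\lambda)|\,\|v-v'\|_n$ for all $v,v'$.*

*Proof.* (a) Let $n_j$ certify $\lambda_j$, all in one region, and let $q$ be a probability vector. We show that $\bar n=\sum q_jn_j$ certifies $\bar\lambda=\sum q_j\lambda_j$.

If $\|v\|_{\bar n}<1$, then $\sum q_j\|v\|_{n_j}<1$. Choose $t_j>\|v\|_{n_j}$ with $\sum q_jt_j\le1$. Each $\lambda_j+v/t_j$ lies in the region, and so does their average $\bar\lambda+(\sum q_j/t_j)v$. Since $\sum q_j/t_j\ge1$, the region contains $\bar\lambda+v$.

(b) If $\ell(v)\ne\ell(v')$, the point $\lambda-\ell(\lambda)(v-v')/(\ell(v)-\ell(v'))$ is a zero of $\ell$. Its $\|\cdot\|_n$-distance from $\lambda$ is therefore at least one. ∎

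The next lemma is the main step. It is the analogue of the fact that any $p$ players in a tournament win about $p^2/2$ games among themselves.

**Lemma 2.** *For every balanced $\nu$ and every $S\subseteq\Theta$,*
$$V(\nu)\,\mathbb E_\nu[H;S]\ge\tfrac12\nu(S)^2.$$

*Proof.* Write $V=V(\nu)$ and let $x$ be the mean of $\nu$. Let $A$ be the region containing $x$, or $A=\varnothing$ if there is none. Put $S_0=S\cap A$ and $S_1=S\setminus A$, with masses $p_0$ and $p_1$. Define
$$\Phi(\lambda,\lambda')=\|\lambda'-x\|_{n_\lambda}^2.$$
Every query has variance at most $V$, so
$$VH(\lambda)\ge\mathbb E_{\lambda'\sim\nu}\Phi(\lambda,\lambda')\qquad\text{for all }\lambda\in\Theta.\tag{4}$$

*Step 1: points outside $A$.* We claim that
$$\Phi(\lambda,\lambda')+\Phi(\lambda',\lambda)\ge1\qquad\text{for }\lambda,\lambda'\in\Theta\setminus A.\tag{5}$$
Otherwise both terms are below one. Then $\lambda\pm(\lambda'-x)$ lie in the region of $\lambda$, and $\lambda'\pm(\lambda-x)$ lie in the region of $\lambda'$. The two points with plus signs coincide, so the regions are equal. The two points with minus signs have midpoint $x$. By convexity the common region is $A$, a contradiction.

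Integrating (5) shows that $\Phi$ has integral at least $p_1^2/2$ over $S_1\times S_1$. With (4), this proves the lemma when $p_0=0$.

*Step 2: merging the points inside $A$.* Assume $p_0>0$, and let $y\in A$ be the conditional mean of $\nu$ on $S_0$. By (4), Jensen's inequality and Lemma 1(a),
$$V\mathbb E[H;S_1]\ge\tfrac12p_1^2+p_0\,\mathbb E[\Phi(\lambda,y);S_1],\qquad V\mathbb E[H;S_0]\ge p_0\,\mathbb E\,\Phi(y,\lambda).$$
It suffices to show that $\mathbb E\,\Phi(y,\lambda)+\mathbb E[\Phi(\lambda,y);S_1]\ge p_1+p_0/2$.

Write $\|\cdot\|$ for $\|\cdot\|_{n_y}$, and let $\delta=\|y-x\|$. For $\lambda'\in\Theta\setminus A$ put
$$D(\lambda')=\Phi(y,\lambda')+\mathbf 1_{S_1}(\lambda')\,\big(\Phi(\lambda',y)-1\big).$$
We have $\mathbb E[\Phi(y,\lambda);S_0]=p_0\delta^2+\mathbb E[\|\lambda-y\|^2;S_0]$. So it is enough to prove
$$\mathbb E[D;A^c]+\mathbb E[\|\lambda-y\|^2;S_0]+p_0\delta^2\ge p_0/2.\tag{6}$$

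*Step 3: bounding $D$.* Fix $\lambda'\in\Theta\setminus A$. Let $\ell$ be the separator of $A$ and the region of $\lambda'$, scaled so that $\ell(y)=1$. Write $\ell(\lambda')=-b<0$ and $\ell(x)=1-u$. Lemma 1(b) gives
$$\Phi(y,\lambda')\ge(1+b-u)^2,\qquad\Phi(\lambda',y)\ge u^2/b^2,\qquad|u|\le\delta.$$
By Cauchy–Schwarz, the first two bounds sum to at least $(1+b)^2/(1+b^2)$. Hence $D(\lambda')\ge2b/(1+b^2)$ if $\lambda'\in S_1$. In particular $D\ge0$ everywhere, and (6) holds when $\delta^2\ge\frac12$.

Now let $\delta<1/\sqrt2$. Then $D(\lambda')\ge\frac23b$ in each of the following cases.

- If $\lambda'\notin S_1$, then $D\ge(1-u+b)^2\ge4(1-u)b\ge b$.
- If $\lambda'\in S_1$ and $b\le\sqrt2$, then $D\ge2b/(1+b^2)\ge\frac23b$.
- If $\lambda'\in S_1$ and $b>\sqrt2$, then $u<b/2$, so $D\ge(1+b/2)^2-1\ge b$.

*Step 4: using balance.* Consider a tie in $\nu$ that puts weight $\alpha$ on a point $\lambda\in S_0$. Its other point $\lambda'$ lies outside $A$. Take $\ell$ and $b$ as in Step 3, and put $a=\ell(\lambda)$. By the definition of a tie, $(1-\alpha)b=\alpha a$. By Lemma 1(b), $\|\lambda-y\|\ge|1-a|$.

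The contribution of this tie to the first two terms of (6) is therefore at least
$$\tfrac23(1-\alpha)b+\alpha(1-a)^2=\alpha\big(\tfrac23a+(1-a)^2\big)\ge\tfrac59\alpha.$$
All other ties contribute nonnegative amounts. Averaging over the ties gives at least $\frac59p_0$, which proves (6). ∎

#### Proof of Theorem 2

Let $\nu$ be balanced, so that $V=V(\nu)>0$. For $s>0$, apply Lemma 2 to $S=\{H<s\}$, with $p=\nu(S)$:
$$\mathbb E_\nu(s-H)_+\le sp-\frac{p^2}{2V}\le V\,\frac{s^2}2=V\int_0^\infty(s-h)_+\,dh.$$
A nonnegative, convex, integrable $f$ satisfies $f(h)=\int(s-h)_+\,f''(ds)$, where $f''$ is a nonnegative measure. Integrating the display against $f''$ gives
$$\mathbb E_\nu f(H)\le V\int_0^\infty f\le V.$$
The function $f(H)$ is continuous by Lemma 1(a), so Theorem 1 applies. ∎

### 9.3 Dependence on the Largest Cluster

Fix a balanced $\nu$ with mean $x$, and write $V=V(\nu)$. Label the arms so that $x_1\ge\dots\ge x_K$. For $\lambda\in\Theta$ put $g=\lambda-x$, so that $\mathbb Eg_a^2\le V$ for every $a$.

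For a boundary $k\in\{\kappa_1,\dots,\kappa_{c-1}\}$, let $\gamma_k=\max(|g_k|,|g_{k+1}|)$. We say that $\lambda$ *splits* $k$ if arms $k$ and $k+1$ lie in different clusters of $\lambda$.

**Lemma 3.** *For each boundary $k$ there is a function $Q_k\ge0$ with $\mathbb E_\nu Q_k\le(\ln m+49)V$, such that $1/H(\lambda)\le Q_k(\lambda)$ whenever $\lambda$ does not split $k$.*

*Proof.* List the arms as $i_1,\dots,i_K$ in increasing distance of $x_a$ from $(x_k+x_{k+1})/2$, starting with $k$ and $k+1$.

Suppose $\lambda$ does not split $k$, and that both arms lie outside its top $k$. The case where both lie inside is symmetric, with $k+1$ in the role of $k$. Some arm $j>k+1$ must lie in the top $k$ of $\lambda$. Write $j=i_{r+1}$, where $r\ge2$. Since $\lambda_j>\lambda_k$, we have $x_k-x_j\le|g_j|+\gamma_k$.

Each $a\in\{i_1,\dots,i_r\}$ satisfies $x_a\ge x_j$ and $|x_a-x_k|\le x_k-x_j$. Hence
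$$|\lambda_a-\lambda_k|\le u_a:=|g_j|+|g_a|+2\gamma_k.$$
If $a$ is in the top $k$ of $\lambda$, this gives $\Delta_a(\lambda)\le u_a$. If not, then $\Delta_a(\lambda)\le\lambda_j-\lambda_a\le g_j-g_a\le u_a$. Let $\bar u$ be the average of these $r$ numbers $u_a$. By (1) and Jensen's inequality, $H(\lambda)\ge r/\bar u^2$.

When $r\ge4m$, these arms occupy several clusters, which gives a second bound. At least $r/2$ of them have $u_a\le2\bar u$, so their means $y_1\le\dots\le y_{r'}$ lie in an interval of length $4\bar u$. The arms at $y_s$ and $y_{s+m}$ are in different clusters. There are $r'-m\ge r/4$ differences $y_{s+m}-y_s$, and they sum to at most $4m\bar u$. By (1) and Jensen's inequality, $H(\lambda)\ge(r/4)^3/(4m\bar u)^2$.

The two bounds give
$$\frac1{H(\lambda)}\le\psi(r)\,\bar u^2,\qquad\psi(r)=\min\Big\{\frac1r,\frac{(32m)^2}{r^3}\Big\}.$$
Write $\bar u=|g_j|+b$, where $b^2\le8\gamma_k^2+\frac2r\sum_{l\le r}g_{i_l}^2$. We have $\bar u^2\le(1+r^{-1/2})g_j^2+(1+r^{1/2})b^2$ and $\psi(r)(1+r^{1/2})\le2r^{-1/2}$. So $1/H(\lambda)$ is at most
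$$Q_k:=\sum_{s=2}^{K-1}\psi(s)(1+s^{-1/2})\,g_{i_{s+1}}^2+16\gamma_k^2+4\sum_{l=1}^Kl^{-3/2}g_{i_l}^2.$$
Finally, $\sum_{s\ge2}\psi(s)\le\ln(32m)+\frac12$, $\sum_{l\ge1}l^{-3/2}<2.62$ and $\mathbb E\gamma_k^2\le2V$. These give the bound on $\mathbb EQ_k$. ∎

#### Proof of Theorem 3

By Theorem 1, it suffices to show that $\mathbb E_\nu[1/H]\le(\ln m+81)V$.

For each arm $a$, let $k(a)$ be a boundary minimizing $\max(|x_a-x_k|,|x_a-x_{k+1}|)$, and let $d_a$ be the minimum. Put $e_a=|g_a|+\gamma_{k(a)}$, so that $\mathbb Ee_a^2\le6V$. If $\lambda$ splits $k(a)$, then one of the two arms at that boundary is outside the cluster of $a$. In that case $\Delta_a(\lambda)\le d_a+e_a$.

Suppose first that $x\in\Theta$, so that $d_a=\Delta_a(x)$. Let $p_a=d_a^{-2}/H_1(x)$, which is a probability vector. For a given $\lambda$, each arm falls into one of three cases.

1. If $\lambda$ does not split $k(a)$, then $1/H(\lambda)\le Q_{k(a)}$.
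2. If $\lambda$ splits $k(a)$ and $e_a\ge d_a$, then $1/H(\lambda)\le\Delta_a(\lambda)^2\le4e_a^2$.
3. Otherwise $\Delta_a(\lambda)\le2d_a$, so $p_a\le4\Delta_a(\lambda)^{-2}/H_1(x)$. By (1), these arms have total weight at most $4H(\lambda)/H_1(x)$.

Writing $1/H(\lambda)=\sum_ap_a/H(\lambda)$, we get
$$\frac1{H(\lambda)}\le\sum_ap_a\big(Q_{k(a)}+4e_a^2\big)+\frac4{H_1(x)}.\tag{7}$$

Every tie has either its mean or both of its points outside the region of $x$. Hence $VH(x)\ge\mathbb E\|\lambda-x\|_{n_x}^2\ge1$, and (1) gives $4/H_1(x)\le8V$. The expectation of (7) is therefore at most $(\ln m+49+24+8)V$.

If $x\notin\Theta$, some arm has $d_a=0$. For that arm only the first two cases occur. So $1/H\le Q_{k(a)}+4e_a^2$, and the same bound follows. ∎

### 9.4 Lower Bounds

All queries in this section are coordinate vectors. Let $N_a$ be the number of samples of arm $a$. Lemma 1 of Kaufmann et al. (2016) states that, for any instances $x,\lambda$ and any event $E$ determined by the run,
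$$\sum_a\mathbb E_x[N_a](x_a-\lambda_a)^2\ge\operatorname{kl}\big(\mathbb P_x(E),\mathbb P_\lambda(E)\big),$$
where $\operatorname{kl}$ is the binary relative entropy. The following consequence is standard (Degenne, 2023).

**Lemma 4.** *If $\mathcal E(x)>0$, there is a probability vector $w$ such that $\mathcal E(\lambda)\le\|\lambda-x\|_w^2$ for every $\lambda$ in another region.*

*Proof.* Let $E$ be the event that the algorithm names the region of $x$, so that $\mathbb P_x(E)\to1$. Use $\operatorname{kl}(p,q)\ge p\ln(1/q)-\ln2$ and divide by $T$. Then pass to a subsequence along which $\mathbb E_x[N_a]/T\to w_a$ for every $a$. ∎

The next lemma places a best-arm problem inside a coarse ranking problem.

**Lemma 5.** *Let $1\le r\le m$. Fix finitely many mean vectors for $r+1$ "active" arms, each with a unique best arm. The other means can be fixed so that different best active arms give different regions, and so that each instance satisfies, up to an arbitrarily small additive error,*
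$$H\le\frac1s+\sum_a\frac1{\delta_a^2-s}.\tag{8}$$
*Here the $\delta_a$ are the gaps of the other active arms to the best one, and $0<s<\min_a\delta_a^2$ may be chosen for each instance.*

*Proof.* After negating all means if necessary, a largest cluster begins at rank $k+1$ for some boundary $k$. Put $k-1$ inactive arms at distinct positive multiples of $M$, and the rest at distinct negative multiples. For large $M$, the best active arm has rank $k$ and the other active arms share a cluster.

Allocate $1/s$ to the best active arm, $1/(\delta_a^2-s)$ to each other active arm, and $8/M^2$ to each inactive arm. This certifies the instance for large $M$. ∎

#### Proof of Theorem 4

**(a)** Fix $\epsilon>0$ and $J\ge1$ with $f((J+1)\epsilon)>0$, and let $q$ be a large integer. Choose a problem in the sequence with $m\ge\sum_{i\le J}q^{4i}$.

The instance $x$ has one active arm at $0$. For $i=1,\dots,J$, it also has a group of $q^{4i}$ active arms at $-q^{2i}/\sqrt\epsilon$. For an arm $a$ in group $i$, obtain $\lambda^a$ by moving that arm to $+q^{2i-1}/\sqrt\epsilon$.

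In all these instances the gaps are at least $q/\sqrt\epsilon$. Taking $s=q/\epsilon$ in (8) gives $H\le(1+o(1))\sum\delta_a^{-2}+o(1)$ as $q\to\infty$.

- In $x$, each group contributes $\epsilon$ to the sum.
- In $\lambda^a$, groups $i,\dots,J$ contribute at most $\epsilon$ each. The earlier groups and the arm at $0$ contribute at most $\epsilon/q^2$ each.

For large $q$, therefore, $H(x)\le(J+1)\epsilon$ and $H(\lambda^a)\le(J-i+2)\epsilon$. In particular $\mathcal E(x)>0$, and Lemma 4 gives
$$w_a\,\frac{q^{4i}}\epsilon\Big(1+\frac1q\Big)^2\ge f\big((J-i+2)\epsilon\big).$$
Sum over the arms and let $q\to\infty$ to get $\epsilon\sum_{l=2}^{J+1}f(l\epsilon)\le1$. This holds for every $J$ with $f((J+1)\epsilon)>0$, so $\int_{2\epsilon}^\infty f\le1$. Now let $\epsilon\to0$.

**(b)** Fix $\epsilon>0$ and $J$. Put $h_i=i\epsilon$ and $f_i=f(h_i+\epsilon)$ for $i\le J$. We first show, for $\sigma\in[0,\infty)^J$, that
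$$\sum_i\sigma_i(s-h_i)_+\le\frac{s^2}2\ \text{ for all }s>0\quad\Longrightarrow\quad\sum_i\sigma_if_i\le1.\tag{9}$$

For large $N$, take $\lfloor N\sigma_i\rfloor$ arms of type $i$, and write $h(a)=h_i$ for such an arm. For a nonempty set $U$ of arms, the hypothesis at $s=|U|/N$ gives $\sum_{a\in U}Nh(a)\ge|U|^2/2$. By Hall's theorem, each pair of arms can then be assigned to one of its two members so that arm $a$ receives at most $\lceil Nh(a)\rceil$ pairs. Write $a\to b$ if $\{a,b\}$ is assigned to $a$. The sets
$$\Theta_a=\{\lambda:\lambda_a<0,\text{ and }\lambda_b>0\text{ whenever }a\to b\}$$
are open, convex and pairwise disjoint. Together with the open orthants that they do not contain, they form a convex problem.

Let $x=\sqrt N(1,\dots,1)$. Since $f$ is positive, $\mathcal E(x)>0$. Moving arm $a$ to $-N^{1/4}$ gives a point of $\Theta_a$. It is certified by allocating $N^{-1/2}$ to $a$ and $1/N$ to each $b$ with $a\to b$, so its hardness is at most $h(a)+\epsilon$ for large $N$. Lemma 4 gives
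$$w_a(\sqrt N+N^{1/4})^2\ge f(h(a)+\epsilon).$$
Summing over $a$ and letting $N\to\infty$ proves (9).

The function $(s-h_i)_+/s^2$ vanishes for $s\le h_i$ and decreases for $s\ge2h_i$. By homogeneity, (9) therefore says that every $\sigma\ge0$ satisfies
$$\sum_i\sigma_if_i\le\max_{s\in[h_1,2h_J]}\ \sum_i\sigma_i\,\frac{2(s-h_i)_+}{s^2}.$$
By the minimax theorem, there is a probability measure $\beta$ on $[h_1,2h_J]$ such that
$$F(h)=\int\frac{2(s-h)_+}{s^2}\,\beta(ds)$$
satisfies $F(h_i)\ge f_i$ for all $i$. This $F$ is convex and nonincreasing, and has area one. It satisfies $F(h)\ge f(h+2\epsilon)$ for $h\le J\epsilon$.

Let $\epsilon\to0$ and $J\epsilon\to\infty$. The functions $F$ are convex and lie between $0$ and $1/h$, so a subsequence converges locally uniformly on $(0,\infty)$. The limit is convex and dominates $f$. By Fatou's lemma its area is at most one.

**(c)** Suppose $1/(Rh)$ is attainable. Take active means $x_0=0$ and $x_j=-q^{2j}$ for $1\le j\le m$. Obtain $\lambda^j$ by moving arm $j$ to $y=q^{2j+1}$.

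In $\lambda^j$, the $j$ arms $0,\dots,j-1$ have gap at least $y$, and the other active arms have gap at least $qy$. Taking $s=y^2/(1+\sqrt j)$ in (8) gives, as $q\to\infty$,
$$H(\lambda^j)\le(1+o(1))\,\frac{(1+\sqrt j)^2}{y^2}.$$
Lemma 4 gives $w_jy^2(1+1/q)^2\ge1/(RH(\lambda^j))$. Hence $Rw_j\ge(1-o(1))(1+\sqrt j)^{-2}$. Sum over $j$ and let $q\to\infty$:
$$R\ge\sum_{j=1}^m\frac1{(1+\sqrt j)^2}\ge\int_1^{m+1}\frac{dt}{(1+\sqrt t)^2}\ge\ln m-2\ln2-1>\ln m-3.\qquad∎$$
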